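# An Algorithmic Brøndsted–Rockafellar Theorem for Polyhedral Convex Functions with Real Data

Claude

*Autonomous unpublished manuscript*

Let $f(x)=\max\{s^T(Ax+b): s\in S\}$, where $A\in R^{m\times n}$ and $b\in R^m$ are arbitrary, $S$ is a set of integer vectors with entries bounded by $H$, and an oracle returns an active piece. A deterministic method is given that turns an approximate subgradient of $f$ into an exact subgradient at a nearby point. It meets the Brøndsted–Rockafellar estimates up to a tolerance $\varepsilon$, relative to the radius and to a known Lipschitz bound. The number of arithmetic operations and oracle calls is polynomial in $m$, $n$, $\log H$ and $\log(1/\varepsilon)$, and involves no bit length or condition number of $A$ or $b$. For this class, the method answers a question of Wei, Qi and Birge: at the same cost it finds either an exact solution of their proximal inequality or a subgradient of relative size at most $\varepsilon$. As a further consequence, a linear program with bounded variables, arbitrary real matrix and costs, and a right-hand side generated by a uniformly random point of its box is solved exactly in an expected number of operations polynomial in the dimensions alone.

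*Keywords:* Polyhedral convex function; Proximal minimization; Exact subgradient; Strongly polynomial complexity

*AMS Subject Classification:* Primary 90C25, Secondary 90C05, 90C60

## 1 INTRODUCTION

Consider one step of the proximal point method for a convex function $f$ on $R^n$, taken from a center $y$. The relative error criterion of Rockafellar [14] asks for a pair $(x,g)$ with

$$g\in\partial f(x),\qquad \|g+(x-y)/c\|\le(\delta/c)\|x-y\|, \tag{1}$$

where $c>0$, $0<\delta<1$ and $\|\cdot\|$ is the Euclidean norm. Wei, Qi and Birge [20] derived convergence and rate results from the weaker requirement

$$g\in\partial f(x),\qquad g^T(y-x)\ge t\|g\|^q, \tag{2}$$

where $t>0$ and $q>1$. They ended by asking for an effective way to solve (2) when $f$ is nonsmooth.

The difficulty is that $g$ must be a subgradient at $x$ itself, so $x$ may have to lie exactly on a kink. Bundle methods supply only approximate subgradients, and the usual response has been to relax the criterion [3,16]. The theorem of Brøndsted and Rockafellar [2] says that an exact pair lies near every approximate one, but it does not say how to reach it. For general Lipschitz convex functions, no finite number of first-order oracle calls suffices to find a point with a small subgradient [10, Theorem 5].

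For polyhedral $f$ one can solve a linear or quadratic program exactly, but the known polynomial bounds depend on the numerical data. Those of the ellipsoid method depend on the bit length [9]. Tardos [18] and Frank and Tardos [8] removed the dependence on part of the data, keeping the bit length of the matrix. Later methods replace it by a condition number, both for explicit programs [4,19] and in the oracle model [5]. The bound of [1] depends on a piecewise linear complexity of the central path. Lagrangian problems have strongly polynomial algorithms when the number of multipliers is fixed [12,13]. A bound free of the data for all linear programs is the ninth problem of Smale [15].

This leads to the following question. Inequalities (1) and (2) leave some freedom in $g$, and none in the relation $g\in\partial f(x)$. Is that freedom enough to remove all dependence on the data?

We show that it is, up to the logarithm of the tolerance in $g$, for functions of the form

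$$f(x)=\max\{s^T(Ax+b):\ s\in S\}, \tag{3}$$

with real $A,b$ and a set $S$ of bounded integer vectors. Unit vectors give a maximum of $m$ affine functions, and $S=\{-1,1\}^m$ gives $\|Ax+b\|_1$. Incidence vectors of trees, paths or matchings give Lagrangian duals with exponentially many pieces and any number of real side constraints. We know of no earlier bound for such exact pairs that is polynomial in the dimensions and free of both bit lengths and condition numbers.

The plan of solving approximately, projecting, and discarding what can no longer be tight is due to Tardos [18]. The condition number enters that plan through a proximity theorem. Here the proximity theorem is replaced by the Brøndsted–Rockafellar estimate, and nearly singular directions are frozen instead of being inverted. We also use the box step of [11]. Bounding the number of scales by Cramer's rule follows [8] and the Goemans–Radzik analysis of Newton's method [13].

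Section 2 contains the method and the main theorem. Section 3 applies it to (1) and (2), to exact proximal points of random centers, and to linear programming. Section 4 discusses its limits.

## 2 METHOD AND ITS TERMINATION PROPERTIES

### 2.1 Setting and Basic Steps

Write $Q(u,R)=\{z:\|z-u\|_\infty\le R\}$. The following assumption is in force throughout.

**Assumption 1** The function $f$ is given by (3), with $A\in R^{m\times n}$, $b\in R^m$ and $\emptyset\ne S\subseteq\{-H,\dots,H\}^m$ for an integer $H\ge1$. We know $m,n,H$ and a number $L>0$ with $\|A^Ts\|_1\le L$ for all $s\in S$. At any point $x$, an oracle returns the coefficients of a *piece* $\ell_s(z)=s^T(Az+b)$ with $\ell_s(x)=f(x)$.

The method does not see $A$, $b$ or $S$. We call $s$ the *label* of $\ell_s$, fixing one label if there are several. An *exact pair* is a pair $(x,g)$ together with a representation of $g$ as a convex combination of gradients of pieces active at $x$.

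An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or an oracle call. Bit operations can be simulated in this model, and a number in $[-2,2]$ can be rounded to $k$ binary digits with $O(k)$ operations. The tolerance $\varepsilon$ has the form $2^{-k}$ with $k\ge1$. Unless other parameters are named, *polynomial* means bounded by a fixed polynomial in $m$, $n$, $\log(2H)$ and $\log(1/\varepsilon)$.

We use the ellipsoid method in the following form. Suppose that a routine, given a rational point of $R^n$, either accepts it or returns a violated rational linear inequality of encoding length at most $k$. Then a number of calls and bit operations polynomial in $n$ and $k$ yields either an accepted point or a list of returned inequalities with no common solution. This is the nonemptiness algorithm of [9, Theorem 6.4.1], applied to the polyhedron defined by the returned inequalities; compare [9, Lemma 6.5.15].

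**LEMMA 2.1** *Let $\phi$ be convex, $0<\kappa<1$ and $Q=Q(u,R)$. Suppose that at each $z\in Q$ an oracle returns an affine function $\ell\le\phi$ with $\ell(z)=\phi(z)$ and $\|\nabla\ell\|_1\le1$. With a number of operations polynomial in $n$ and $\log(2/\kappa)$, one can find $u^+\in Q$ and a convex combination $\bar\ell$ of returned functions such that*

$$\phi(u^+)\le\min_Q\bar\ell+\kappa R. \tag{4}$$

*The weights, and the vectors $(z-u)/R$ for $z=u^+$ and for all query points $z$, are rational with length polynomial in $n$ and $\log(2/\kappa)$.*

*Proof* After translating and scaling, $u=0$, $R=1$ and $\phi(0)=0$. Then $|\phi|\le1$ on $Q$, and all coefficients of the returned functions lie in $[-2,2]$. Round each returned $\ell$ to a function $\tilde\ell$ with short dyadic coefficients and $|\tilde\ell-\ell|\le\kappa/8$ on $Q$.

For a dyadic level $a\in[-2,2]$, run the ellipsoid method with the following routine. At $z\notin Q$, return a violated inequality of the box. At $z\in Q$, call the oracle, accept if $\tilde\ell(z)\le a$, and otherwise return the inequality $\tilde\ell\le a$.

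There are two outcomes. The first is a point $z\in Q$ with $\phi(z)\le a+\kappa/8$. The second is a list with $\max_j\tilde\ell_j>a$ on $Q$. In that case a rational linear program of polynomial size gives convex weights with $\min_Q\sum\lambda_j\tilde\ell_j>a$, and hence $\min_Q\sum\lambda_j\ell_j>a-\kappa/8$.

The first outcome occurs for $a=2$ and the second for $a=-2$. Bisection gives levels $a_-<a_+\le a_-+\kappa/2$, with the second outcome at $a_-$ and the first at $a_+$. Together they give (4). ∎

For the rest of this subsection let $L=1$. The *slack* of a piece $\ell$ at $x$ is $f(x)-\ell(x)\ge0$. It is 2-Lipschitz in $x$ for the norm $\|\cdot\|_\infty$.

A *$(\theta,\rho)$-certificate at $x$* is a finite set $W$ of pieces, each with slack at most $\rho$ at $x$, together with convex weights such that $\|\sum_{\ell\in W}\lambda_\ell\nabla\ell\|_1\le\theta$. Such a certificate implies

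$$f(z)\ge f(x)-\rho-\theta\|z-x\|_\infty\quad\text{for all } z. \tag{5}$$

For $\rho=0$ it is an exact pair.

**LEMMA 2.2** *Let $0<\tau,\nu\le1/2$ and $\eta=f(u)-\min_{Q(u,R)}f$. With a number of operations polynomial in $n$ and $\log(1/(\tau\nu))$, one can find $u^+\in Q(u,R)$ and an $(\eta/R+3\tau,\ \nu R)$-certificate at $u^+$.*

*Proof* Apply Lemma 2.1 to $f$ with $\kappa=\tau\nu$. By (4),

$$f(u)-R\|\nabla\bar\ell\|_1\ge\bar\ell(u)-R\|\nabla\bar\ell\|_1=\min_Q\bar\ell\ge f(u)-\eta-\kappa R.$$

Hence $\|\nabla\bar\ell\|_1\le\eta/R+\tau$. Also by (4), the weighted mean of the slacks at $u^+$ is at most $\tau\nu R$. The pieces with slack above $\nu R$ therefore have total weight at most $\tau$. Deleting them and renormalizing changes the weighted gradient by at most $2\tau$. ∎

The next step makes the pieces of a set $W$ equal as far as this can be done stably. Put

$$\omega_W(x)=\max_{\ell\in W}\ell(x)-\min_{\ell\in W}\ell(x).$$

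**LEMMA 2.3** *Given $W$, $u$ and $\mu>0$, a number of operations polynomial in $n$ and $|W|$ yields a point $v$ such that*

$$\|v-u\|_\infty\le4^n\mu^{-1}\omega_W(u), \tag{6}$$

$$2^n\omega_W(z)\ge\tfrac12\omega_W(v)-n\mu\|z-v\|_\infty\quad\text{for all } z. \tag{7}$$

*Proof* Fix $\ell_0\in W$, and apply Gaussian elimination with complete pivoting to the affine functions $\ell-\ell_0$, $\ell\in W$, as follows. Among the remaining functions, choose a gradient entry of largest absolute value, and stop if there is none exceeding $\mu$. Otherwise let it be entry $j_i$ of the function $p_i$. Remove $p_i$, and subtract multiples of it from the remaining functions so that their entries $j_i$ vanish.

There are $r\le n$ pivots, and all multipliers have absolute value at most 1. Initially each function is bounded in absolute value by $\omega_W$, and each step at most doubles this bound. So every function $p$ that occurs satisfies

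$$|p(z)|\le2^n\omega_W(z)\quad\text{for all } z. \tag{8}$$

Let $v$ agree with $u$ outside the coordinates $j_1,\dots,j_r$ and satisfy $p_1(v)=\dots=p_r(v)=0$. This system is triangular. Entry $j_i$ is the largest entry of $\nabla p_i$ in absolute value, and it exceeds $\mu$. Therefore $w=v-u$ satisfies

$$|w_{j_i}|\le2^n\mu^{-1}\omega_W(u)+\sum_{l>i}|w_{j_l}|.$$

Backward induction gives (6).

For (7), assume $\omega_W(v)>0$. Some original function has absolute value at least $\omega_W(v)/2$ at $v$. Its final form $p$ differs from it by a combination of pivots, so $|p(v)|\ge\omega_W(v)/2$. In particular $p$ is not a pivot, and so $\|\nabla p\|_1\le n\mu$. Now (8) gives (7). ∎

Integrality of the labels enters the termination proof only through the next lemma. Put

$$M=((m+1)H)^{m+1}.$$

**LEMMA 2.4** *If $T\subseteq S$ and $s\in S\cap\operatorname{aff}T$, then for all $x\in R^n$ and $a\in R$,*

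$$|\ell_s(x)-a|\le M\max_{s'\in T}|\ell_{s'}(x)-a|.$$

*Proof* Write $(1,s)=\sum_{i=0}^k\gamma_i(1,s_i)$ with affinely independent $s_i\in T$, so that $k\le m$. Cramer's rule, applied to a nonsingular integer subsystem, gives $|\gamma_i|\le(k+1)!\,H^{k+1}$. Hence $\sum|\gamma_i|\le M$. Finally, $\ell_s(x)-a=\sum\gamma_i(\ell_{s_i}(x)-a)$. ∎

### 2.2 The Algorithm and its Finite Termination

The algorithm is stated for $L=1$ and the box $Q(0,1)$. Its parameters are

$$\tau=\frac{\varepsilon}{8m+6},\quad \mu=\frac{\tau}{4nM},\quad E=\frac{4^n}{\mu},\quad D=\frac{4(2E)^{m+1}}{\tau},\quad \nu=\frac{\tau}{2^{n+4}M^2D}.$$

They are rational numbers of polynomial length, and $\nu D\le\tau\le1/2$.

**Algorithm 1**

*Step 0.* Apply Lemma 2.2 to $Q(0,1)$. Call the resulting point $x_1$ and the weighted set of pieces $W$. Put $\rho_1=\nu$ and $k=1$.

*Step 1.* Apply Lemma 2.3 to $W$ and $u=x_k$, obtaining $v$. Call the oracle at $v$, obtaining $\ell^+$. Put $\omega=\omega_W(v)$ and $\rho=f(v)-\min_{\ell\in W}\ell(v)$.

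*Step 2.* If $\rho=0$, stop and return $x=v$ and $g=\sum\lambda_\ell\nabla\ell$. If $\rho>M\omega$, add $\ell^+$ to $W$ with weight zero and go to Step 1.

*Step 3.* Apply Lemma 2.2 to $Q(v,\rho/\tau)$. Call the resulting point $x_{k+1}$, and replace $W$ by the new certificate. Put $\rho_{k+1}=\nu\rho/\tau$, increase $k$ by one, and go to Step 1.

**THEOREM 2.1** *Under Assumption 1, let $x_0,g_0\in R^n$ and $R>0$ be given, with $\|g_0\|_1\le L$. Put*

$$\eta=\max\{f(x_0)+g_0^T(z-x_0)-f(z):\ z\in Q(x_0,R)\}.$$

*Without knowledge of $\eta$, polynomially many operations yield an exact pair $(x,g)$ with*

$$\|x-x_0\|_\infty\le(1+\varepsilon)R,\qquad \|g-g_0\|_1\le\eta/R+\varepsilon L. \tag{9}$$

*If $A,b,x_0,g_0,R,L$ are rational, all numbers computed have length polynomial in the length of these data, $\log(2H)$ and $\log(1/\varepsilon)$.*

If $g_0$ is an $\eta_0$-subgradient at $x_0$, then $\eta\le\eta_0$. Thus (9) with $\varepsilon=0$ gives the conclusion of the Brøndsted–Rockafellar theorem.

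*Proof* Replace $f$ by

$$z\mapsto\frac{f(x_0+Rz)-Rg_0^Tz}{2LR}.$$

This function satisfies Assumption 1 with $L=1$, labels $(s,1)$, and $m+1$ in place of $m$. The number $\eta$ becomes $\eta/(2LR)$. Keeping the old letters for the new data, it suffices to show that Algorithm 1 returns an exact pair with $\|x\|_\infty\le1+\varepsilon$ and $\|g\|_1\le\eta+\varepsilon/2$.

(a) *At the start of iteration $k$, the set $W$ is a $(\theta_k,\rho_k)$-certificate at $x_k$, where $\theta_k=\eta+(4k-1)\tau$.*

For $k=1$ this is Lemma 2.2. Step 2 does not change the weighted gradient, so in Step 3 the set $W$ is a $(\theta_k,\rho)$-certificate at $v$. By (5),

$$f(v)-\min_{Q(v,\rho/\tau)}f\le(\tau+\theta_k)\rho/\tau.$$

Lemma 2.2 therefore gives a $(\theta_k+4\tau,\rho_{k+1})$-certificate at $x_{k+1}$.

(b) *Step 1 is executed at most $m+1$ times in each iteration.*

Suppose that the label of $\ell^+$ lies in the affine hull of the labels of $W$. Lemma 2.4, with $x=v$ and $a=\min_W\ell(v)$, gives $\rho=\ell^+(v)-a\le M\omega$. Hence each addition in Step 2 raises the dimension of that hull, which can happen at most $m$ times.

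(c) *Throughout iteration $k$, the pieces of $W$ have slack at most $D\rho_k$ at $x_k$. Moreover,*

$$\|v-x_k\|_\infty+\rho/\tau\le D\rho_k/2. \tag{10}$$

Let $\sigma$ be the largest slack at $x_k$ of a piece of $W$ when Step 1 is entered. Then $\omega_W(x_k)\le\sigma$, and (6) gives $\|v-x_k\|_\infty\le E\sigma$. Since slacks are 2-Lipschitz, $\ell^+$ has slack at most $2E\sigma$ at $x_k$, and $\rho\le\sigma+2E\sigma\le3E\sigma$. Initially $\sigma\le\rho_k$, so (b) gives $\sigma\le(2E)^m\rho_k$ throughout. The left side of (10) is thus at most $4E\sigma/\tau\le D\rho_k/2$, which proves (c).

If Step 3 is reached, (10) gives

$$\|x_{k+1}-x_k\|_\infty\le D\rho_k/2,\qquad \rho_{k+1}\le\nu D\rho_k/2\le\rho_k/2. \tag{11}$$

(d) *Step 3 is executed at most $m$ times.*

Consider the nonempty sets

$$S_k=\{s\in S:\ f(x_k)-\ell_s(x_k)\le2D\rho_k\}.$$

If $s\in S_{k+1}$, then by (11) the slack of $\ell_s$ at $x_k$ is at most $2D\rho_{k+1}+D\rho_k\le2D\rho_k$. Thus $S_{k+1}\subseteq S_k$. We claim that the dimension of the affine hull drops.

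Take $W,v,\omega,\rho$ as they are when Step 3 of iteration $k$ is entered, so that $0<\rho\le M\omega$. By (c), the labels of $W$ lie in $S_k$. Suppose that $\operatorname{aff}S_{k+1}=\operatorname{aff}S_k$. Apply Lemma 2.4 with $T=S_{k+1}$, $x=x_{k+1}$ and $a=f(x_{k+1})$. It shows that every piece of $W$ has slack at most $2MD\rho_{k+1}$ at $x_{k+1}$. Hence

$$2^n\omega_W(x_{k+1})\le2^{n+1}MD\nu\rho/\tau\le2^{n+1}M^2D\nu\omega/\tau=\omega/8.$$

On the other hand, $\|x_{k+1}-v\|_\infty\le\rho/\tau\le M\omega/\tau$, so (7) gives

$$2^n\omega_W(x_{k+1})\ge\omega/2-n\mu M\omega/\tau=\omega/4.$$

Since $\omega>0$, this is a contradiction. The claim follows, and with it (d).

(e) *Output and cost.*

By (b) and (d), the algorithm stops in some iteration $k\le m+1$. At that moment $\rho=0$, so all pieces of $W$ are active at $x=v$, and the output is an exact pair. By (a),

$$\|g\|_1\le\eta+(4m+3)\tau=\eta+\varepsilon/2.$$

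By (10) and (11),

$$\|x-x_1\|_\infty\le\sum_kD\rho_k/2\le D\nu\le\varepsilon,$$

and $x_1\in Q(0,1)$. Lemma 2.2 is used at most $m+1$ times, and Lemma 2.3 at most $(m+1)^2$ times. Since $\log(1/(\tau\nu))$ and $|W|$ are polynomial, so is the total cost.

(f) *Rational data.*

Let $q_0$ be a common denominator of $A$ and $b$, and let $q_k$ be one of $x_k$. The point $v$ keeps some coordinates of $x_k$. Its other coordinates solve a nonsingular system of equations $q_0\ell_s(v)=q_0\ell_{s'}(v)$, whose coefficients are integers of polynomial length. If $\Delta$ is the absolute value of its determinant, then $q_k\Delta$ is a common denominator of $v$, and $q_0q_k\Delta$ is a denominator of $\rho$.

Moreover $x_{k+1}=v+(\rho/\tau)z$, where $z$ has polynomial length by Lemma 2.1. So each iteration adds at most a fixed polynomial to the length of $q_k$. All query points lie in $Q(0,2)$, and the entries arising in Gaussian elimination are quotients of minors [9, Section 1.4]. This proves the last assertion. ∎

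**COROLLARY 2.1** *Suppose that a point $x_0$ and any number $\eta_0>0$ with $f(x_0)-\inf f\le\eta_0$ are known. Then polynomially many operations yield an exact pair with $\|g\|_1\le\varepsilon L$.*

*Suppose also that the set $X^*$ of minimizers satisfies*

$$f(x)-\inf f\ge\alpha\operatorname{dist}(x,X^*)\quad\text{for all } x, \tag{12}$$

*with a known $\alpha>0$. Then an exact minimizer is found with a number of operations polynomial in $m$, $n$, $\log(2H)$ and $\log(2+L/\alpha)$.*

*Proof* Use Theorem 2.1 with $g_0=0$, $R=2\eta_0/(\varepsilon L)$ and tolerance $\varepsilon/2$. For $g\in\partial f(x)$ we have $f(x)-\inf f\le\|g\|\operatorname{dist}(x,X^*)$. Under (12), therefore, $\|g\|<\alpha$ forces $x\in X^*$. Take $\varepsilon<\alpha/L$. ∎

Condition (12) is the case $p=1$ of the growth condition of [20], under which that paper proves finite termination in terms of outer steps. Corollary 2.1 counts every operation, and $\alpha$ is a constant of the one function being minimized.

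## 3 APPLICATION TO THE PROXIMAL POINT METHOD

We first allow a smooth term to be added to $f$.

**THEOREM 3.1** *Let $f$ satisfy Assumption 1. Let $h$ be a differentiable convex function, given by an oracle for $h$ and $\nabla h$, with*

$$\|\nabla h(x)-\nabla h(z)\|_1\le\beta\|x-z\|_\infty$$

*for a known $\beta$. Suppose that $h+f$ has a minimizer in a given box $Q(y,r)$. Then polynomially many operations yield an exact pair $(x,g)$ for $f$ with*

$$\|\nabla h(x)+g\|_1\le\varepsilon(L+\beta r).$$

*Proof* Put $\Lambda=L+\beta r$ and $\varepsilon_1=\varepsilon/8$. At the minimizer $\|\nabla h\|_1\le L$, so $\|\nabla h\|_1\le2\Lambda$ on $Q(y,r)$. Lemma 2.1, applied to $(h+f)/(3\Lambda)$, gives $x_0\in Q(y,r)$ with

$$(h+f)(x_0)\le\min(h+f)+\varepsilon_1^2\Lambda r.$$

Let $g_0=-\nabla h(x_0)$ and $R=\varepsilon_1r$. For $z\in Q(x_0,R)$,

$$\begin{aligned}f(x_0)+g_0^T(z-x_0)-f(z)&\le h(z)-h(x_0)-\nabla h(x_0)^T(z-x_0)+\varepsilon_1^2\Lambda r\\&\le\tfrac12\beta R^2+\varepsilon_1^2\Lambda r\le\tfrac32\varepsilon_1\Lambda R.\end{aligned}$$

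Apply Theorem 2.1 with tolerance $\varepsilon_1$ and with $2\Lambda$ in place of $L$. It gives $\|g-g_0\|_1\le\frac72\varepsilon_1\Lambda$ and $\|x-x_0\|_\infty\le2R$. The second bound implies $\|\nabla h(x)-\nabla h(x_0)\|_1\le2\varepsilon_1\Lambda$. Adding these estimates proves the theorem. ∎

**COROLLARY 3.1** *For every $y\in R^n$ and $c>0$, polynomially many operations yield an exact pair with*

$$\|x+cg-y\|_1\le\varepsilon cL. \tag{13}$$

*Thus $x$ is the exact proximal point of the nearby center $x+cg$. The bound on the number of operations does not depend on $y$ or $c$.*

*Proof* Take $h(x)=\|x-y\|^2/(2c)$, $\beta=n/c$ and $r=cL$, and use a tolerance below $\varepsilon/(n+1)$. ∎

We can now answer the question of [20] for the functions (3).

**COROLLARY 3.2** *Let $y\in R^n$, $c>0$ and $0<\delta<1$. With a number of operations polynomial in $m$, $n$, $\log(2H)$ and $\log(1/(\delta\varepsilon))$, one finds an exact pair for which either $\|g\|\le\varepsilon L$ or* (1) *holds.*

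*In the latter case, if $\|g\|>\varepsilon L$, the pair also satisfies* (2) *whenever*

$$c\ge2t\max\{L^{q-2},(\varepsilon L)^{q-2}\}.$$

*Proof* By Corollary 3.1 we can make $e=g+(x-y)/c$ satisfy $\|e\|\le\delta\varepsilon L/2$. Suppose that $\|g\|>\varepsilon L$. Then $\|x-y\|/c\ge\|g\|-\|e\|\ge\varepsilon L/2$, which gives (1). Also $\|e\|\le\|g\|/2$ and $\varepsilon L<\|g\|\le L$, so

$$g^T(y-x)=c\,g^T(g-e)\ge\tfrac c2\|g\|^2\ge t\|g\|^q.\qquad∎$$

The first alternative is the natural stopping test. Under (12) with $\varepsilon L<\alpha$, it means that $x$ is a minimizer, and then $(x,0)$ solves (2) as well. The next proposition shows that removing this alternative, with no dependence on the data, is at least as hard as linear programming.

**PROPOSITION 3.1** *Suppose that* (2) *with $q=2$ can be solved, for every $t$ and every maximum of $m$ affine functions with integer coefficients, with a number of operations polynomial in $m$ and $n$. Then solvability of $m$ integer linear inequalities can be decided with a number of operations polynomial in $m$ and $n$.*

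*Proof* For the system $a_i^Tx+b_i\le0$, $i=1,\dots,m$, let $f(x)=\max\{0,\max_i(a_i^Tx+b_i)\}$ and $K=1+\max_i\|a_i\|_1$. Solve (2) with $y=0$ and $t=(1+f(0))(2K)^{2n}$. Then $t\|g\|^2\le f(0)-f(x)\le f(0)$, so $\|g\|^2<(2K)^{-2n}$.

Suppose that $0\notin\partial f(x)$. Then $\operatorname{dist}(0,\partial f(x))$ is the distance from the origin to the affine hull of some linearly independent vectors $a_i$. Its square is a quotient of two Gram determinants. The numerator is a positive integer, and the denominator is at most $(2K)^{2n}$ by Hadamard's inequality. This contradicts the bound on $\|g\|$.

Hence $x$ minimizes $f$, and the system is solvable exactly when $f(x)=0$. ∎

For most centers, however, the proximal point itself can be computed. For $\varphi\ge2$, call a random vector $w\in R^n$ *$\varphi$-spread* if

$$\Pr(|a^Tw-\gamma|\le\xi)\le\varphi\xi\quad\text{whenever }\|a\|_\infty=1,\ \gamma\in R,\ \xi>0.$$

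This holds, for example, if the coordinates of $w$ are independent with densities at most $\varphi/2$.

**THEOREM 3.2** *Fix $f$ satisfying Assumption 1 and $c>0$. A deterministic algorithm computes the exact proximal point of $y$, with its subgradient, for all $y$ outside a finite union of hyperplanes. If $y/(cL)$ is $\varphi$-spread, the expected number of operations is polynomial in $m$, $n$, $\log(2H)$ and $\log\varphi$.*

*Proof* In round $j=1,2,\dots$, apply Corollary 3.1 with $\varepsilon=2^{-j}$, and put $y'=x+cg$. By Carathéodory's construction, reduce the representation of $g$ to a set $T$ of active pieces with affinely independent gradients. For a vector $w$, consider the linear system in $(z,\lambda)$

$$z+c\sum_{\ell\in T}\lambda_\ell\nabla\ell=w,\qquad\sum_{\ell\in T}\lambda_\ell=1,\qquad\ell(z)=\ell'(z)\quad(\ell,\ell'\in T). \tag{14}$$

Written with $|T|-1$ equations in the last group, this system is square. A solution of the homogeneous system has $z^T\sum\lambda_\ell\nabla\ell=0$, hence $z=0$, and then $\lambda=0$ by affine independence. So (14) has a unique solution, which is affine in $w$.

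Solve (14) for $w=y$, and accept if $\lambda\ge0$ and the pieces of $T$ are active at $z$. One oracle call decides the second condition. On acceptance, $(y-z)/c\in\partial f(z)$, so $z$ is the proximal point of $y$.

For each $T$, the acceptance conditions are at most $n+1+|S|$ affine inequalities in $w$, and they hold at $w=y'$. Over all $T$ there are at most

$$N=(|S|+1)^{n+1}(n+1+|S|)$$

such inequalities, and this family does not depend on $y$. Since $|S|\le(2H+1)^m$, the number $\log N$ is polynomial in $m$, $n$ and $\log(2H)$.

If round $j$ fails, one of these inequalities holds at $y'$ and fails at $y$. It is then nonconstant, and can be written as $a^Tw\ge\gamma$ with $\|a\|_\infty=1$. By (13),

$$|a^Ty-\gamma|\le\|y-y'\|_1\le2^{-j}cL.$$

This proves termination off the hyperplanes $a^Tw=\gamma$. It also bounds the probability that round $j$ fails by $N\varphi2^{-j}$. The cost of round $j$ is polynomial in $m$, $n$, $\log(2H)$ and $j$. Summing over $j$ gives the stated expectation. ∎

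*Example 3.1* Let $b=0$ and $c=1$. Then $f$ is the support function of the polytope $P=\operatorname{conv}\{A^Ts:s\in S\}$, and the subgradient in Theorem 3.2 is the point of $P$ nearest to $y$. So the exact projection of a spread random point onto the convex hull of any $m$ real points takes an expected number of operations polynomial in $m$, $n$ and $\log\varphi$. For worst-case points, linear programming reduces to this problem in strongly polynomial time [6].

*Example 3.2* Let $A$ and $b$ be given, and suppose that an oracle maximizes linear functions over $S$. Consider

$$\max\{b^Tu:\ u\in\operatorname{conv}S,\ A^Tu=d\}. \tag{15}$$

Its Lagrangian dual is to minimize $f(x)-d^Tx$. Suppose that $(x,g)$ is an exact pair with weights $\lambda_s$. Then $u=\sum\lambda_ss$ satisfies $A^Tu=g$ and $b^Tu=f(x)-g^Tx$. Hence $u$ and $x$ are primal and dual optimal for $d=g$.

**PROPOSITION 3.2**

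(i) *If* (15) *is feasible, polynomially many operations yield $d'$ with $\|d'-d\|_1\le\varepsilon L$, together with exact primal and dual optimal solutions for the right-hand side $d'$.*

(ii) *Let $d$ be random, with* (15) *almost surely feasible and $d/L$ being $\varphi$-spread. Then* (15) *itself is solved exactly in an expected number of operations polynomial in $m$, $n$, $\log(2H)$ and $\log\varphi$.*

*Proof* (i) Write $d=A^Tu_0$ with $u_0\in\operatorname{conv}S$. Then $\|d\|_1\le L$, and

$$f(z)\ge d^Tz+b^Tu_0\ge f(0)+d^Tz-2H\|b\|_1.$$

Apply Theorem 2.1 with $x_0=0$, $g_0=d$, $R=(2+4H\|b\|_1)/(\varepsilon L)$ and tolerance $\varepsilon/2$. Take $d'=g$.

(ii) In round $j$, apply (i) with $\varepsilon=2^{-j}$, and reduce the active pieces to a set $T$ with affinely independent gradients. Accept if $d$ lies in the simplex spanned by these gradients, which is decided by solving a linear system. In that case $(x,d)$ is an exact pair.

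The simplex contains $d'$ and is described by at most $2n+2$ affine inequalities. There are at most $(|S|+1)^{n+1}$ such simplices. The estimate of the failure probability and of the cost is now the same as in Theorem 3.2. ∎

*Example 3.3* For $S=\{0,1\}^m$ the oracle is a sign test, and (15) becomes

$$\max\{b^Tu:\ A^Tu=d,\ 0\le u\le1\}. \tag{16}$$

Every linear program with finite bounds on its variables can be brought to this form. Here the constant $L$ can be removed as well.

**PROPOSITION 3.3** *Fix any real $A$ and $b$. Let $d=A^Tu_0$, where the coordinates of $u_0\in[0,1]^m$ are independent with densities at most $\varphi$. From $A,b,d$, a deterministic algorithm finds exact primal and dual optimal solutions of* (16) *in an expected number of operations polynomial in $m$, $n$ and $\log(2\varphi)$.*

*Proof* The case $A=0$ is trivial. Otherwise, apply Gaussian elimination with complete pivoting to $A^Tu=d$, discard the zero rows, and divide each remaining row by its pivot. All matrix entries are now at most 1 in absolute value. Back substitution produces an equivalent system whose matrix contains an identity submatrix of full order and has entries bounded by $2^n$. Use this system, and transform the dual solution back at the end.

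We may take $L=mn2^n$. Because of the identity submatrix, $\|a\|_\infty=1$ implies $\|Aa\|_\infty\ge1$. Since $a^Td=(Aa)^Tu_0$, conditioning on all but one coordinate of $u_0$ shows that $d/L$ is $2\varphi L$-spread. Proposition 3.2(ii) applies. ∎

## 4 CONCLUDING REMARKS

In Proposition 3.3 the matrix and the costs are worst-case, and the noise may be exponentially small in $m$ and $n$. The smoothed analyses in [7,17] perturb the matrix. For explicitly listed pieces, the bound of [1] appears to offer another route to the second part of Corollary 2.1, and through it to Proposition 3.3. It does not apply to pieces given by an oracle, and we do not see how to obtain the deterministic Theorem 2.1 from it.

The results do not settle Smale's problem. Either the right-hand side moves slightly or it is random, and the variables of the linear program must be bounded. By Proposition 3.1, solving (2) for all inputs at a cost depending only on the dimensions would give such a bound for integer linear inequalities. Some restriction on $f$ is unavoidable by [10]. Our oracle must also return the gradient of a piece, rather than an arbitrary subgradient. The polynomial in Theorem 2.1 has high degree, and we have not tried to lower it.

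Assumption 1 requires the vertices of $\operatorname{conv}S$ to be integer vectors, and the cost grows with their size. Base polytopes of real-valued submodular functions have real vertices but small integer edge directions. It remains open whether Theorem 2.1 extends to all polytopes of that kind.
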